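# On the limits of bias correction for K-fold cross-validation with nearest neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Burman's correction makes K-fold cross-validation (CV) consistent for learners with uniform stability $O(1/n)$. Aghbalou, Portier and Sabourin, who proved this, proposed extending it to nearest-neighbor rules. We show that, for fixed $K\ge3$, no correction has such a distribution-free guarantee. By a correction we mean any function of the labels and of the predictions, at the sample points, of the rule trained on unions of folds.

For the 1-nearest-neighbor classifier, the infimum of the errors that a correction can guarantee with probability tending to one, uniformly over distributions and dimensions, is exactly
$$\frac12\binom{K-1}{\lfloor (K-1)/2\rfloor}^{-1}.$$
With only the $K+1$ fits used by Burman, it is $1/(2(K-1))$. Both lower bounds hold for every odd number of neighbors. Along sequences of distributions whose risks concentrate, the constant for one neighbor and unrestricted corrections becomes exactly $2K4^{-K}$. Explicit affine combinations of CV scores attain all three constants.

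## 1 INTRODUCTION

K-fold CV estimates the risk of a predictor trained on $n$ points from predictors trained on $n(1-1/K)$ points. Aghbalou et al. (2023) showed that uniform stability of order $1/n$ does not make the resulting bias vanish. They also showed that the correction of Burman (1989) restores an error of order $n^{-1/2}$ for every $K$. Their conclusion lists nearest-neighbor rules first among the algorithms to which this result might be extended.

These rules are the original example of a stable learner. Deleting one of $n$ training points changes the $k$-nearest-neighbor ($k$-NN) prediction at a fresh point with probability at most $k/n$. As a result, leave-one-out CV has mean squared error $O(k/n)$ for all distributions and dimensions (Rogers and Wagner, 1978; Devroye and Wagner, 1979). The rules are not uniformly stable, however, and Burman's formula fails for them. Another formula might still work, possibly a nonlinear one that uses more fits. This leads to our question:

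- How accurately can the risk of a nearest-neighbor rule be recovered from its fits on unions of $K$ folds?

**Related Work on CV with Nearest Neighbors.** Corrections based on the training error are known to be optimistic for 1-NN; see Efron and Tibshirani (1997) for the .632 bootstrap. Mullin and Sukthankar (2000) express complete CV through neighbor ranks, and Celisse and Mary-Huard (2018) analyze leave-$p$-out CV for $k$-NN. Nachum et al. (2025, 2026) give lower bounds on the mean squared error of the ordinary K-fold estimate. These works study particular estimators, whereas our lower bounds cover every function of the fold predictions. Luo and Barber (2024) prove limits for all black-box tests, but for the average risk of an unknown algorithm. Here the algorithm is known and the target is the risk of the fitted classifier.

Our problem resembles approximate inclusion–exclusion (Linial and Nisan, 1990) and min-wise hashing with limited independence (Indyk, 2001; Pătraşcu and Thorup, 2016), where exponentially small errors also occur. Section 5 uses a switching sequence from quantum control due to Uhrig (2007), and a cancellation identity for it due to Yang and Liu (2008).

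**Contributions and Outline.** Section 2 defines corrections and their worst-case error. The results that follow concern binary classification with $K\ge 3$ folds.

1. We give an affine correction with a distribution-free exponential tail bound. For fixed $k$, its bias term is $2^{-K+O(\log K)}$ (Section 3).
2. For $k=1$, we prove that no correction has a smaller bias term, for each limit on the number of folds left out at once. The lower bound holds for all odd $k$. Its main ingredient is a random binary word whose middle letter is deterministic, but whose law becomes sign-symmetric after one random deletion (Section 4).
3. For $k=1$, we find the optimal constant when the risks concentrate. We also obtain a nonvanishing lower bound that holds with probability $1/50$ (Section 5).

## 2 BACKGROUND, NOTATIONS AND WORKING ASSUMPTIONS

### 2.1 Notations

The observations $O_i=(X_i,Y_i)$, $i\in[n]$, are i.i.d. with law $P$ on $\mathbb R^d\times\{0,1\}$. For $T\subset[n]$, $\mathcal A(T)$ is the Euclidean $k$-NN majority rule trained on $(O_i)_{i\in T}$, with $k$ odd. Distance ties are broken by independent uniform marks attached to the observations. A training point counts among its own neighbors.

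We use the 0–1 loss $\ell$. The risk of $\mathcal A(T)$, conditional on the sample, is $\mathcal R[\mathcal A(T)]$. Its average loss on $V\subset[n]$ is $\widehat{\mathcal R}[\mathcal A(T),V]$. The target is $\mathcal R_n=\mathcal R[\mathcal A([n])]$.

Throughout, $K\ge3$ divides $n$, $n/K\ge k$, and $V_1,\dots,V_K$ partition $[n]$ into equal folds. For $J\subsetneq[K]$, put $V_J=\bigcup_{j\in J}V_j$ and $T_J=[n]\setminus V_J$. The score with $t$ folds left out is
$$\mathrm{CV}_t=\binom Kt^{-1}\sum_{|J|=t}\widehat{\mathcal R}[\mathcal A(T_J),V_J],\qquad 1\le t\le K-1.$$
Ordinary K-fold CV is $\mathrm{CV}_1$.

### 2.2 Corrections

**Definition 2.1.** Let $1\le a\le K-1$. The *table of depth $a$* consists of the labels $Y_i$ and the predictions $\mathcal A(T_J)(X_i)$, for all $i\in[n]$ and $|J|\le a$. A *correction of depth $a$* is any measurable function of this table. It may be randomized and may depend on $n,K,k,d$.

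The table contains the full fit and all in-sample predictions. It does not contain the features, from which one could compute leave-one-out CV directly. Burman's estimate
$$\widehat{\mathcal R}^{corr}=\mathrm{CV}_1+\widehat{\mathcal R}[\mathcal A([n]),[n]]-\frac1K\sum_{j=1}^K\widehat{\mathcal R}[\mathcal A(T_{\{j\}}),[n]]$$
has depth 1. Nested CV on the same folds has depth 2.

**Fact 2.1.** For $k=1$ and distinct $X_i$, all training errors vanish, so $\widehat{\mathcal R}^{corr}=(1-1/K)\mathrm{CV}_1$. If $X$ is uniform on $[0,1]$ and $Y$ is an independent fair coin, then $\mathcal R_n=1/2$, while $\widehat{\mathcal R}^{corr}\to 1/2-1/(2K)$ in probability.

**Definition 2.2.** The *error floor* $\mathfrak F(k,K,a)$ is the infimum of the $\varepsilon$ for which some corrections $\widehat{\mathcal R}_n$ of depth $a$ satisfy
$$\lim_{n\to\infty}\ \sup_{d,P}\ \mathbb P\big(|\widehat{\mathcal R}_n-\mathcal R_n|>\varepsilon\big)=0.$$

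Suppose a distribution-free error bound of the form $\varepsilon+C\sqrt{\log(2/\delta)/n}$ holds with probability $1-\delta$ for every $\delta$. Then $\varepsilon\ge\mathfrak F$. Extending Corollary 5.1 of Aghbalou et al. (2023) to $k$-NN would therefore require $\mathfrak F=0$.

## 3 UPPER BOUND FOR A CORRECTED K-FOLD

For an integer $1\le p\le (K-1)/2$, define the following correction of depth $p$:
$$\widehat{\mathcal R}^{(p)}=\frac12+\sum_{t=1}^p(-1)^{t-1}\binom pt\frac K{K-t}\Big(\mathrm{CV}_t-\frac12\Big).$$

**Theorem 3.1.** Suppose $p+k\le K$, and put $\Gamma_{k,p}=2^{k-1}\binom{p+k-1}{k-1}$. For all $d$, $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\big|\widehat{\mathcal R}^{(p)}-\mathcal R_n\big|\le\frac{\Gamma_{k,p}}{2\binom{K-1}p}+\Lambda\sqrt{\frac{K\log(2/\delta)}{2n}},$$
where $\Lambda=2^{p+1}$. For $k=1$, we have $\Gamma_{1,p}=1$ and may take $\Lambda=2$.

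*Sketch of proof.* Take $k=1$ and fix a test point. Sort the folds by their distance to it, and let $w_r$ be the loss of the rule trained on the $r$-th fold alone. The weights cancel the contributions of $w_1,\dots,w_p$ to the error. What remains is $\pm(w_{p+1}-\frac12)/\binom{K-1}p$. Hoeffding's lemma controls the validation noise. See Appendix C.1. ∎

**Remark 3.1.** For $p=1$, the CV score is multiplied by $K/(K-1)$ and recentered. By Fact 2.1, Burman's formula applied to 1-NN multiplies it by the reciprocal factor.

The estimate $\widehat{\mathcal R}^{(p)}$ uses only $p$ averages of a large table. The next section shows that, for $k=1$, the rest of the table cannot improve its bias term.

## 4 LOWER BOUND FOR ALL CORRECTIONS

For a depth $a$, set
$$p=\min\Big\{a,\Big\lfloor\frac{K-1}2\Big\rfloor\Big\},\qquad \varepsilon_{K,a}=\frac1{2\binom{K-1}p}.$$

**Theorem 4.1.** Fix an odd $k$, $K\ge3$ and $1\le a\le K-1$. Put $M=K(3k+1)/2$. There are distributions $P_n^+,P_n^-$ in dimension $O_K(\log n)$ such that, for all corrections $\widehat{\mathcal R}_n$ of depth $a$ and all $\varepsilon<\varepsilon_{K,a}$,
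$$\liminf_{n\to\infty}\ \max_\pm\ \mathbb P_n^\pm\big(|\widehat{\mathcal R}_n-\mathcal R_n|>\varepsilon\big)\ge\tfrac12(eK)^{-M}.$$

*Sketch of proof.* A fresh test point defines the word $(w_1,\dots,w_K)$ of Section 3, and its loss is $w_1$. A validation point reveals at most this word with the letter of its own fold deleted. We construct two laws on words whose first letters differ in mean by $2\varepsilon_{K,a}$. After one uniformly random deletion, the letters visible at depth $a$ have the same law in both cases. A few rare points that serve as everyone's neighbors realize these laws geometrically. See Appendices B.1, B.3 and C.2. ∎

Together, Theorems 3.1 and 4.1 give our main result.

**Corollary 4.1.** For all $K\ge3$ and $1\le a\le K-1$,
$$\mathfrak F(1,K,a)=\varepsilon_{K,a}.$$
For odd $k\le K-p$, we have $\varepsilon_{K,a}\le\mathfrak F(k,K,a)\le\Gamma_{k,p}\,\varepsilon_{K,a}$.

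When there are too few folds relative to $k$, no correction improves on the constant estimate $1/2$.

**Proposition 4.1.** If $k\ge2K-1$ is odd, then $\mathfrak F(k,K,a)=1/2$ for every depth $a$.

The proof is in Appendix C.3.

**Discussion.** For 1-NN, Burman's $K+1$ fits allow an error of $1/(2(K-1))$ and no less. Leaving out more folds helps until about half are left out. The floor is then asymptotic to $\sqrt{\pi K/2}\,2^{-K}$, and the remaining fits do not lower it.

The hard distributions depend on $n$, so these results concern uniform guarantees. The failure probability in Theorem 4.1 does not vanish with $n$, but it is very small. Corollary 5.1 gives a smaller error with a fixed probability.

## 5 OPTIMAL CORRECTION WHEN THE RISK CONCENTRATES

In the construction of Theorem 4.1, a few training points determine the risk. We now exclude this behavior. In this section $k=1$, and we set
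$$\sigma_n^2=\max_{J\subsetneq[K]}\operatorname{Var}\mathcal R[\mathcal A(T_J)],\qquad b_K=2K4^{-K}.$$
Let $Q$ be the monic Chebyshev polynomial of the second kind of degree $K-1$ on $[0,1]$:
$$Q(v)=\sum_{m=1}^Kc_mv^{m-1}=4^{1-K}\frac{\sin K\theta}{\sin\theta},\qquad v=\frac{1+\cos\theta}2 .$$
Thus $c_K=1$ and $\int_0^1|Q|=4^{1-K}$. Define
$$\widetilde{\mathcal R}=\frac12-\sum_{m=1}^{K-1}\frac{Kc_m}m\Big(\mathrm{CV}_{K-m}-\frac12\Big).$$

**Theorem 5.1.** For $k=1$ and all $d$ and $P$,
$$\big|\mathbb E[\widetilde{\mathcal R}-\mathcal R_n]\big|\le b_K,\qquad \operatorname{Var}(\widetilde{\mathcal R}-\mathcal R_n)\le C_K(\sigma_n^2+1/n),$$
where $C_K$ depends only on $K$.

**Theorem 5.2.** Let $k=1$, and fix $K\ge3$ and $q\in(0,1)$. There are distributions $P_n^\pm$ in dimension $O(n^3)$, with $\sigma_n\to0$, such that for all corrections of any depth and all $\varepsilon<qb_K$,
$$\liminf_{n\to\infty}\ \max_\pm\ \mathbb P_n^\pm\big(|\widehat{\mathcal R}_n-\mathcal R_n|>\varepsilon\big)\ge\frac1{16}\exp\Big(-\frac{8K^2q}{1-q}\Big).$$

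*Sketch of proof.* The mean risk with $m$ training folds equals $\int_0^1 mv^{m-1}G(v)\,dv$ for some $0\le G\le1$. Theorem 5.1 is then a polynomial approximation in $L^1$. The extremal functions are $G=(1\pm\operatorname{sign}Q)/2$. By the identity of Yang and Liu, they give the same law to the whole word seen by a validation point. See Appendices B.2, C.4 and C.5. ∎

**Corollary 5.1.** Let $k=1$ and fix $K\ge3$. The infimum of the errors that corrections can guarantee with probability tending to one, along every sequence of distributions with $\sigma_n\to0$, is $b_K$. Moreover, for every sequence of corrections and all large $n$, some distribution makes the error exceed $4^{-K}/(5K)$ with probability at least $1/50$.

*Proof.* The upper bound follows from Theorem 5.1 and Chebyshev's inequality. For the lower bound, let $q\uparrow1$ in Theorem 5.2. For the last claim, take $q=1/(1+8K^2)$. Then $qb_K>4^{-K}/(5K)$, and the probability bound is $1/(16e)>1/50$. ∎

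**Table 1.** Optimal error constants for 1-NN.

| $K$ | Depth 1 | Any depth | Any depth, $\sigma_n\to0$ |
|---|---|---|---|
| 3 | $1/4$ | $1/4$ | $3/32$ |
| 4 | $1/6$ | $1/6$ | $1/32$ |
| 5 | $1/8$ | $1/12$ | $5/512$ |
| 10 | $1/18$ | $1/252$ | $5/262144$ |

## 6 CONCLUSION

With a fixed number of folds, no correction is uniformly consistent for nearest-neighbor classification. For 1-NN, the best error is exponentially small in $K$, and affine corrections attain it exactly.

Three questions remain open. We have not found the exact floor for $3\le k<2K-1$. For 1-NN, we locate the asymptotic minimax *mean absolute* error only between $4^{-K}/(250K)$ and $\varepsilon_{K,K-1}$. Finally, our constructions use growing dimension, and the constants in a fixed dimension may be smaller.

## A MAIN TOOLS

**Fact A.1 (Hoeffding's lemma).** If $Z$ takes values in an interval of length $\Lambda$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\Lambda^2/8}$ for all real $\lambda$.

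**Fact A.2.** Call a random sign vector *symmetric* if it has the same law as its negative. By the Fourier expansion of its law, this holds exactly when every product of an odd number of its coordinates has mean zero.

**Fact A.3.** If $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa$ and $\mathbb Q(E)\ge1/2$, then $\mathbb P(E)\ge e^{-2\kappa}/4$. Indeed, data processing gives $\kappa\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

## B INTERMEDIATE RESULTS

### B.1 A word that one deletion makes symmetric

**Lemma B.1.** Let $1\le p\le\lfloor(K-1)/2\rfloor$. Put $L=K$ if $p=\lfloor(K-1)/2\rfloor$, and $L=p+1$ otherwise. There is a random $W\in\{\pm1\}^K$ with $\mathbb EW_1=1/\binom{K-1}p$ and the following property. If $W'$ is obtained by deleting the letter at an independent uniform position, then $(W_1',\dots,W'_{L-1})$ is symmetric.

*Proof.* For $r\le L$, set
$$\mu_r=(-1)^{r-1}\binom{K-1}{r-1}\Big/\binom{K-1}p .$$
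The sequence $|\mu_r|$ increases up to $|\mu_{p+1}|=1$ and is nonincreasing afterwards. Put $W_{p+1}=\mu_{p+1}$, and build the word outwards with independent random signs $\zeta_r$:

- for $r\le p$, let $W_r=\zeta_rW_{r+1}$ with $\mathbb E\zeta_r=\mu_r/\mu_{r+1}$;
- for $p+1<r\le L$, let $W_r=\zeta_rW_{r-1}$ with $\mathbb E\zeta_r=\mu_r/\mu_{r-1}$.

Letters beyond $L$ equal $1$. Then $\mathbb EW_r=\mu_r$ for $r\le L$.

For odd $m$ and $r_1<\dots<r_m\le L$, we claim that
$$\mathbb E\prod_{i=1}^mW_{r_i}=\frac{\mu_{r_1}\mu_{r_3}\cdots\mu_{r_m}}{\mu_{r_2}\mu_{r_4}\cdots\mu_{r_{m-1}}}.\tag{B.1}$$
To see this, pair the indices that are at most $p+1$ starting from the left, and pair the others starting from the right. Exactly one index remains, and its rank $i$ is odd. The products over the pairs and the remaining letter involve disjoint sets of $\zeta$'s, so they are independent. Each pair contributes the $\mu$ of its odd-ranked index divided by that of its even-ranked index. This proves (B.1).

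Now fix an odd $m$ and $1\le s_1<\dots<s_m\le L-1$. Put $s_0=0$ and $s_{m+1}=K$. If the deleted position lies in $(s_j,s_{j+1}]$, then $W'_{s_i}=W_{s_i}$ for $i\le j$, and $W'_{s_i}=W_{s_i+1}$ for $i>j$. Since $\mu_{s+1}/\mu_s=-(K-s)/s$, equation (B.1) gives
$$\mathbb E\prod_iW'_{s_i}=\frac{H_m}K\,\mathbb E\prod_iW_{s_i},\qquad H_l=\sum_{j=0}^l(s_{j+1}-s_j)\prod_{j<i\le l}\rho_i ,$$
where
$$\rho_i=-\frac{K-s_i}{s_i}\ \text{ for odd }i,\qquad \rho_i=-\frac{s_i}{K-s_i}\ \text{ for even }i.$$
We have $H_0=s_1$ and $H_l=\rho_lH_{l-1}+s_{l+1}-s_l$. By induction, $H_l=s_{l+1}$ for even $l$, and $H_l=s_{l+1}-K$ for odd $l$. Hence $H_m=0$, and Fact A.2 applies. ∎

### B.2 A continuous counterpart

The next lemma restates the identity of Yang and Liu (2008) in probabilistic terms. The proof is their argument.

**Lemma B.2.** Let $F=\operatorname{sign}Q$, and let $U_{(1)}>\dots>U_{(K-1)}$ be the order statistics of $K-1$ independent uniform variables on $[0,1]$. Then $(F(U_{(s)}))_{s\le K-1}$ is symmetric. Moreover, $\int_0^1Kv^{K-1}F(v)\,dv=2b_K$.

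*Proof.* Let $m$ be odd. The joint density of $m$ of the order statistics is a polynomial of total degree $K-1-m$ on the ordered simplex. Substitute $v=(1+\cos\theta)/2$. Then $v^j\,dv$ becomes a linear combination of the terms $\sin(l\theta)\,d\theta$ with $1\le l\le j+1$. The function $F$ becomes $\operatorname{sign}\sin K\theta$, an $L^2$-convergent series in $\sin(rK\theta)$ with $r$ odd.

By Fact A.2, it therefore suffices to prove
$$\int_{0<\theta_1<\dots<\theta_m<\pi}\ \prod_{i=1}^m\cos(\omega_i\theta_i)\,d\theta=0$$
whenever $\omega_i=r_iK+l_i$, with odd integers $r_i$ and integers $l_i$ satisfying $\sum_i|l_i|<K$.

No $\omega_i$ vanishes, which settles $m=1$. For $m\ge3$, integrate out $\theta_1$ and $\theta_2$. The result is a linear combination of $1$ and $\cos((\omega_1\pm\omega_2)\theta_3)$. Multiplying by $\cos(\omega_3\theta_3)$ gives cosines with frequencies $\omega_3$ and $\omega_3\pm\omega_1\pm\omega_2$. Each term is an integral of the same form in $m-2$ variables, so induction proves the claim.

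The densities of the single order statistics span the polynomials of degree at most $K-2$. Hence $F$ is orthogonal to these polynomials, and
$$\int_0^1Kv^{K-1}F=K\int_0^1QF=K4^{1-K}=2b_K.\qquad∎$$

### B.3 Geometry

Let $d_0=\lceil200\log n\rceil$. There exist $n^3$ unit vectors in $\mathbb R^{d_0}$ with pairwise inner products at most $1/4$. Indeed, a given pair of independent normalized sign vectors violates this with probability at most $e^{-d_0/32}$, and a union bound applies. We call these vectors *tags*.

Given an integer $D$, we use two kinds of points in $\mathbb R\times\mathbb R^D\times\mathbb R^D\times\mathbb R^{d_0}$.

- An *anchor* has a label $y$ and scores $v\in[0,1]^D$. Its position is $\big(4y-2,\ v/\sqrt D,\ (\sqrt{1-v_i^2})_i/\sqrt D,\ 0\big)$.
- A *query* has label $0$, a type $i\in[D]$ and a tag $z$. Its position is $(0,e_i,0,4z)$.

The squared distances are as follows.

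| Pair | Squared distance |
|---|---|
| Anchors with equal labels | $\le2$ |
| Anchors with different labels | $\ge16$ |
| Query of type $i$ and anchor with scores $v$ | $22-2v_i/\sqrt D\in[20,22]$ |
| Queries with different tags | $\ge24$ |

These distances give the following two properties.

**Fact B.1.** An anchor is classified correctly whenever the training set contains at least $(k+1)/2$ anchors with its label. A query of type $i$ ranks the anchors by decreasing score $v_i$, and ranks all of them before any query with a different tag.

## C DETAILED PROOFS

### C.1 Proof of Theorem 3.1

**Weights.** For $|J|=t\le p$, put
$$\nu(J)=(-1)^t\binom{K-t-1}{p-t}\Big/\binom{K-1}p,$$
and let $\nu(J)=0$ for $|J|>p$. Then $\nu(\emptyset)=1$ and $\binom Kt|\nu(J)|=\binom pt\frac K{K-t}$. Therefore
$$\widehat{\mathcal R}^{(p)}=\frac12-\sum_{J\ne\emptyset}\nu(J)\Big(\widehat{\mathcal R}[\mathcal A(T_J),V_J]-\frac12\Big).$$

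Let $\alpha=(-1)^p/\binom{K-1}p$. Since $\binom{K-t-1}{p-t}=(-1)^{p-t}\binom{p-K}{p-t}$, Vandermonde's identity gives, for $|I|=r\le p$,
$$\sum_{J\supset I}\nu(J)=\alpha\sum_{t=r}^p\binom{K-r}{t-r}\binom{p-K}{p-t}=\alpha.\tag{C.1}$$
For $|I|>p$ the sum is zero.

Write $\ell_J(o)=\ell(\mathcal A(T_J),o)$ and $\phi_j=-K\sum_{J\ni j}\nu(J)\ell_J/|J|$. Then
$$\widehat{\mathcal R}^{(p)}-\mathcal R_n=-\int\sum_J\nu(J)\Big(\ell_J-\frac12\Big)dP+\frac1K\sum_{j=1}^K\Big(\frac Kn\sum_{i\in V_j}\phi_j(O_i)-\int\phi_j\,dP\Big).\tag{C.2}$$

**Bias term.** Fix the sample and a test point $o$. Sort the folds according to their nearest point to $o$. Every $J$ in the support of $\nu$ retains at least $k$ folds. The $k$ nearest neighbors of $o$ in $T_J$ lie in the first $k$ retained folds. So $\ell_J(o)$ is constant on each class of sets $J$ having the same first $k$ retained folds.

There are $\binom{r-1}{k-1}$ classes whose $k$-th retained fold has rank $r$. Each prescribes $r-k$ omitted folds and $k$ retained ones. By inclusion–exclusion and (C.1), its $\nu$-mass is
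$$\alpha\sum_{i=0}^{p+k-r}(-1)^i\binom ki=\alpha(-1)^{p+k-r}\binom{k-1}{p+k-r}.$$
This vanishes unless $p<r\le p+k$. Since $|\ell_J-\frac12|=\frac12$,
$$\Big|\sum_J\nu(J)\Big(\ell_J(o)-\frac12\Big)\Big|\le\frac{|\alpha|}2\sum_{r=p+1}^{p+k}\binom{r-1}{k-1}\binom{k-1}{p+k-r}\le\frac{|\alpha|\,\Gamma_{k,p}}2.$$

**Deviation term.** The function $\phi_j$ does not depend on the observations in $V_j$. Its values lie in an interval of length at most
$$K\sum_{J\ni j}\frac{|\nu(J)|}{|J|}=\sum_{t=1}^p\binom pt\frac K{K-t}\le2^{p+1}=\Lambda.$$
By Fact A.1, applied conditionally on the other folds, each of the $K$ brackets in the last sum of (C.2) has moment generating function at most $\exp(\lambda^2\Lambda^2K/(8n))$. By convexity, so does their average. Chernoff's bound gives the stated deviation term.

**The case $k=1$.** Let $w_1,\dots,w_K$ be the losses at $o$ of the single-fold rules, in sorted order. Let $w^{(j)}$ be this word with the letter of fold $j$ deleted. Then $\phi_j(o)=\sum_{s\le p}\gamma_sw_s^{(j)}$, with coefficients depending only on $K$ and $p$.

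The class masses above give the linear identity $\frac1K\sum_j\phi_j(o)=w_1-\alpha w_{p+1}$. We also have $\frac1K\sum_jw^{(j)}_s=\frac{K-s}Kw_s+\frac sKw_{s+1}$. Comparing coefficients yields
$$\gamma_1=\frac K{K-1},\qquad\gamma_s=-\frac{s-1}{K-s}\gamma_{s-1}\quad(2\le s\le p).$$
The $|\gamma_s|$ decrease, so $\sum_s|\gamma_s|\le\frac K{K-1}\big(1+\frac{p-1}{K-2}\big)\le2$. We may therefore take $\Lambda=2$. ∎

### C.2 Proof of Theorem 4.1

**Construction.** Let $h=(k+1)/2$. Form $K$ groups of anchors, each containing $2h-1$ anchors of label $0$ and $h$ of label $1$. This gives $M$ anchors in total.

A query type is a pair $(\tau,w)$, where $\tau$ is a permutation of $[K]$ and $w\in\{\pm1\}^K$. Thus $D=K!\,2^K$. Choose the scores so that type $(\tau,w)$ ranks the anchors in $K$ consecutive blocks of size $k$, followed by all unused anchors. Block $r$ is taken from group $\tau(r)$. It consists of $h-1$ anchors of label $0$, followed by $h$ further anchors of label $(1+w_r)/2$.

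For $n>M$, let $P_n^\pm$ give mass $1/n$ to each anchor. The remaining mass goes to queries with a uniform tag, a uniform $\tau$ and $w=\pm W$. These three are independent, and $W$ is the word of Lemma B.1.

Let $\mathcal E$ be the event that

- for every $j$, each anchor of group $j$ appears exactly once in the sample, and does so in $V_j$;
- the queries in the sample have distinct tags.

This event has the same probability under both laws. The first condition has probability
$$\Big[\frac{(n/K)!}{(n/K-M/K)!}\Big]^Kn^{-M}\Big(1-\frac Mn\Big)^{n-M}\longrightarrow(eK)^{-M}.$$
The second fails with probability at most $1/n$.

**The risks differ.** On $\mathcal E$, a fresh query with an unseen tag has its first block as its $k$ nearest neighbors. It is misclassified exactly when $w_1=1$. Hence, under $P_n^\pm$,
$$\mathcal R_n=\tfrac12\pm\varepsilon_{K,a}+O(1/n)\quad\text{on }\mathcal E.$$

**The tables agree in law.** Condition on $\mathcal E$ and on the sample indices of the anchors, which have the same law in both cases. The labels are then fixed, and the query types are i.i.d. Every anchor is predicted correctly, by Fact B.1.

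Consider a query in $V_j$. If $j\notin J$, the query is itself a training point. Together with the next $h-1$ neighbors it casts $h$ votes for label $0$, so the prediction is $0$.

If $j\in J$, the prediction is given by the letter of the first retained group. Delete group $j$ from $\tau$ and its letter from $w$, obtaining $\tau'$ and $w'$. At most $a-1$ other groups are omitted. So the query's row of the table is a function of $\tau'$ and $(w_1',\dots,w_a')$.

The position of $j$ in $\tau$ is uniform. This position, $\tau'$ and $w$ are independent. Since $a\le L-1$, Lemma B.1 shows that the row has the same law under $P_n^+$ and $P_n^-$. The rows are independent, so the whole table has the same conditional law.

One of the events $\{\widehat{\mathcal R}_n\le1/2\}$ and $\{\widehat{\mathcal R}_n\ge1/2\}$ thus has probability at least $1/2$ given $\mathcal E$, under both laws. For large $n$, the first forces an error above $\varepsilon$ under $P_n^+$, and the second does so under $P_n^-$. ∎

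### C.3 Proof of Proposition 4.1

Keep the anchor groups, masses, tags and event $\mathcal E$ of Appendix C.2. Now $h\ge K$, and each of the two laws uses a single query type.

Under $P_n^-$, queries rank all label-0 anchors first. Under $P_n^+$, they rank the anchors in this order:

1. $h-1$ anchors of label $0$;
2. $h$ anchors of label $1$, including at least one from every group;
3. all other anchors of label $0$;
4. the rest.

Work on $\mathcal E$ under $P_n^+$. If a fold is omitted, at most $h-1$ neighbors of a query have label $1$. In the full fit, a sample query and its next $h-1$ neighbors have label $0$. So every prediction in the table is correct, as it is under $P_n^-$.

However, $\mathcal R_n=1-O(1/n)$ under $P_n^+$, and $\mathcal R_n=0$ under $P_n^-$. The two-point argument of Appendix C.2 gives $\mathfrak F\ge1/2$. The constant estimate $1/2$ gives equality. ∎

### C.4 Proof of Theorem 5.1

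Take a fresh observation $O$. Let $B$ be the loss at $O$ of the rule trained on $V_1$. Let $U$ be the probability, given $O$ and the observations in $V_1$, that the nearest point of an independent fold ranks behind that of $V_1$. The marks exclude ties, so $U$ is uniform on $[0,1]$.

By symmetry between folds, the mean risk with $m$ training folds is $r_m=m\,\mathbb E[BU^{m-1}]$. Also $m\,\mathbb EU^{m-1}=1$ and $\mathbb E\,\mathrm{CV}_{K-m}=r_m$. Therefore
$$\big|\mathbb E[\mathcal R_n-\widetilde{\mathcal R}]\big|=\Big|\sum_{m=1}^K\frac{Kc_m}m\Big(r_m-\frac12\Big)\Big|=K\Big|\mathbb E\Big[\Big(B-\frac12\Big)Q(U)\Big]\Big|\le\frac K2\,4^{1-K}=b_K.$$

Each hold-out score $\widehat{\mathcal R}[\mathcal A(T_J),V_J]$ has variance at most $\sigma_n^2+K/(4n)$. The difference $\widetilde{\mathcal R}-\mathcal R_n$ is an affine function of these scores and $\mathcal R_n$, with coefficients depending only on $K$. The variance bound follows. ∎

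### C.5 Proof of Theorem 5.2

**Construction.** Take $D=n^3$, and give each query type its own tag. Put $\bar N=n(1-q)/(2K)$. For the sign $\pm$, let
$$I_1=\{s\ge0:\pm F(e^{-s})=1\},\qquad I_0=[0,\infty)\setminus I_1,$$
$$\psi_y(x)=\inf\{s\ge0:\operatorname{Leb}(I_y\cap[0,s])\ge x\},\qquad\inf\emptyset=\infty.$$
With probability $q$, an observation is a query of uniform type. Otherwise it is an anchor with a fair label $y$ and scores $v_i=\exp(-\psi_y(\bar N\xi_i))$. Here $\xi_1,\dots,\xi_D$ are independent standard exponential variables.

The *skeleton* of the sample records which observations are queries, their types, and the anchor labels. Its law does not depend on the sign. Let $N_{j,y}$ count the anchors of label $y$ in $V_j$, and put $\lambda_{j,y}=N_{j,y}/\bar N$.

Among these anchors, the best score for type $i$ is $\exp(-\psi_y(E_{i,j,y}))$, where $E_{i,j,y}$ is the minimum of their values of $\bar N\xi_i$. Given the skeleton, the $E_{i,j,y}$ are independent exponential variables with rates $\lambda_{j,y}$. We call *ideal* the law in which all these rates are replaced by $1$.

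**The ideal tables agree.** Under the ideal law, $\psi_0(E_{i,j,0})$ and $\psi_1(E_{i,j,1})$ are distributed as the first points of a unit-rate Poisson process in $I_0$ and in $I_1$. Hence the best score of a fold is a uniform variable $U$. Its label is $1$ exactly when $\pm F(U)=1$.

Suppose that the query types in the sample are distinct and that all $N_{j,y}\ge1$. Then anchors and training points are always predicted correctly. The row of a query depends only on the ranking of the other $K-1$ folds and on the word $(\pm F(U_{(s)}))_s$. The ranking is uniform and independent of the word, and different rows are independent. By Lemma B.2, the ideal law of the table is the same for both signs.

**The risks differ.** Given a skeleton with all $N_{j,y}\ge1$, the losses of $\mathcal A(T_J)$ at the types absent from the sample are i.i.d. There are at least $D-n$ such types. Their mean is a continuous function of the rates, and the rates tend to $1$ in probability. With $m=K-|J|$, it follows that
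$$\mathcal R[\mathcal A(T_J)]\longrightarrow q\int_0^1mv^{m-1}\,\frac{1\pm F(v)}2\,dv\quad\text{in probability}.$$
Thus $\sigma_n\to0$, and $\mathcal R_n\to q/2\pm qb_K$ by Lemma B.2.

**Change of measure.** Let $\mathcal G$ be the event that the query types in the sample are distinct and
$$\sum_{j,y}(\lambda_{j,y}-1)^2\le4K/\bar N.$$
The sum has mean at most $2K/\bar N$, so $\mathbb P(\mathcal G)\ge1/2-o(1)$. On $\mathcal G$, all rates are $1+O(n^{-1/2})$ and the sample contains $qn+O(\sqrt n)$ queries.

Given the skeleton, the table is a function of the $E_{i,j,y}$ for the types $i$ present in the sample. Uniformly on $\mathcal G$, the divergence of their ideal law from their true law is
$$(qn+O(\sqrt n))\sum_{j,y}(\lambda_{j,y}-1-\log\lambda_{j,y})\le\kappa+o(1),\qquad\kappa=\frac{4K^2q}{1-q}.$$

For each skeleton in $\mathcal G$, one of the events $\{\widehat{\mathcal R}_n\le q/2\}$ and $\{\widehat{\mathcal R}_n\ge q/2\}$ has ideal probability at least $1/2$. Applying Fact A.3 and averaging over skeletons gives
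$$\mathbb P_n^+(\widehat{\mathcal R}_n\le q/2)+\mathbb P_n^-(\widehat{\mathcal R}_n\ge q/2)\ge\tfrac18e^{-2\kappa}-o(1).$$
One of the two terms is therefore at least $\frac1{16}e^{-2\kappa}-o(1)$. Since $\mathcal R_n\to q/2\pm qb_K$ in probability and $\varepsilon<qb_K$, the theorem follows. ∎
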